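# How Much Noise Can the Hardness of Kings and Strong Kings Withstand?

Claude

*Autonomous unpublished manuscript*

## Abstract

A vertex of a digraph is a king if it reaches all other vertices within two steps. Ismaili Alaoui and Mande [FSTTCS'25] proved that $\Theta(n^2)$ randomized queries are needed to decide whether a digraph has a king, and also to find a strong king in a tournament. Both proofs hide one decisive edge. We determine how far these bounds extend when every bit of an adversarial input is flipped independently with probability $\sigma\le 1/2$. The algorithm sees only the noisy input, and may err with probability $1/3$ over the noise and its own coins.

- For king existence in digraphs (antiparallel edges allowed), the complexity stays $\Theta(n^2)$ until $\sigma^2n=\ln n-\ln\ln n+o(1)$, and then drops to zero. In the random digraph at this threshold, deciding king existence with vanishing error takes $(1/2+o(1))n^2$ queries.
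- For finding a strong king, the complexity is $\Theta(n^2/(1+\sigma\ln n))$ at every noise rate. In particular, it is $\Theta(n^2/\ln n)$ in a uniformly random tournament.

The main technical step shows that reading slightly less than half of a vertex's row in the critical random digraph almost never lowers its probability of being a king by more than a factor $1-o(1)$, even if all other rows are known.

## 1 Introduction

Landau [Lan53] showed that every tournament has a *king*, a vertex with a path of length at most two to each other vertex. The cost of finding one is usually measured by the number of edges that an algorithm inspects. The deterministic cost is $O(n^{3/2})$ and $\Omega(n^{4/3})$ [SSW03], and the randomized cost is $\Theta(n)$ [MPSS24, AGNS24].

Ismaili Alaoui and Mande [IM25] showed that two nearby tasks need $\Theta(n^2)$ randomized queries. One is to decide whether a general digraph has a king. The other is to find a *strong king* [HC03] in a tournament, which answered a question of Biswas et al. [BJRS22]. The quantum complexity of the second task has since been shown to be $\Theta(n^{3/2})$ [AK26], as has that of finding a vertex of maximum out-degree [GMPR26].

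Each hard distribution in [IM25] consists of one fixed graph and its single-edge modifications. This leaves open whether the hardness is confined to finely tuned inputs. We study the question in the manner of smoothed analysis [ST04]. An adversary chooses an input, each bit is flipped with probability $\sigma$, and the algorithm must solve the problem on the resulting input. Let $\mathsf R^\sigma$ denote the number of queries needed. Then $\mathsf R^0$ is the usual randomized query complexity, and $\mathsf R^{1/2}$ is the complexity on uniformly random inputs. Lower bounds become stronger as $\sigma$ grows.

Our first result is that king existence remains quadratically hard until the noise itself supplies a king.

**Theorem 1.1.** There are $p_-(n)<p_+(n)$, both of the form $\sqrt{(\ln n-\ln\ln n+o(1))/n}$, such that for all large $n$:

- if $0\le\sigma\le p_-$, then $\mathsf R^\sigma(\mathsf{EXIST\text{-}KING}_n)\ge n^2/40$;
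- if $p_+\le\sigma\le1/2$, then $\mathsf R^\sigma(\mathsf{EXIST\text{-}KING}_n)=0$.

Thus the bound of [IM25] survives about $n^{3/2}\sqrt{\ln n}$ random edge changes, and no more. The hard input is the binomial random digraph at the density where kings first appear. For this input we also find the leading constant.

**Theorem 1.2.** Fix $\mu>0$, and let $G$ be the random digraph of Construction 3.1, which has $\mu+o(1)$ kings in expectation.

- For fixed $c>1/2$, an algorithm with $cn^2$ queries decides whether $G$ has a king with error $o(1)$.
- For fixed $c<1/2$ and large $n$, every algorithm with $cn^2$ queries has error at least a positive constant depending only on $c$ and $\mu$.

We turn to strong kings. Write $\delta(u,v)$ for the number of two-edge paths from $u$ to $v$. A vertex $v$ of a tournament is a strong king if $\delta(v,u)>\delta(u,v)$ whenever $u\to v$. Here noise has a much more gradual effect.

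**Theorem 1.3.** Uniformly over $0\le\sigma\le1/2$,
$$\mathsf R^\sigma(\mathsf{STRONG\text{-}KING}_n)=\Theta\!\left(\frac{n^2}{1+\sigma\ln n}\right).$$
The same holds for finding a vertex of maximum out-degree.

So the quadratic bound of [IM25] persists exactly when $\sigma=O(1/\ln n)$. Even a uniformly random tournament requires $\Omega(n^2/\ln n)$ queries, although with high probability all of its vertices are ordinary kings.

To our knowledge, neither task has been studied before in the query model with random or noisy inputs. Randomly perturbed graphs go back to Bohman, Frieze and Martin [BFM03], and Manurangsi and Suksompong [MS21] study which vertices are kings in noisy tournaments. Arunachalam, Chen and Gilani [ACG26] study a different smoothed query model, which requires correctness on every input and averages the cost over the noise.

Several of our ingredients are borrowed. The location of the threshold is a standard moment calculation, like that for the diameter [Bol81]. Construction 3.4 is a large-gap version of the heavy-row instances of [GMPR26, AK26]. The lower bounds for strong kings use a change of measure familiar from best-arm identification [MT04], and the matching algorithm uses the halving method of [EMM06, KKS13].

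### 1.1 Organization of the Paper

Section 2 sets up the model and collects tools. Section 3 describes the input distributions and their structure. Section 4 proves the lower bounds, with the main new argument in Lemma 4.1, and completes Theorem 1.1. Section 5 gives the algorithms that complete Theorems 1.2 and 1.3. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Basic Concepts and Notation

Graphs have vertex set $V=[n]$ and no loops. We write $\Gamma^+(v)$ and $\Gamma^-(v)$ for the out- and in-neighborhoods of $v$, and $d^+(v)$ and $d^-(v)$ for their sizes. A vertex $a$ *dominates* $b$ if $a\to b$. For $b\ne a$, it *reaches* $b$ if there is a path of length one or two from $a$ to $b$, and otherwise it *misses* $b$. A king misses no vertex.

Throughout, $n$ is sufficiently large, and "whp" means with probability $1-o(1)$.

The following characterization comes from a computation in [HC03] and is stated in [AK26].

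**Lemma 2.1.** A vertex $v$ of a tournament is a strong king if and only if no vertex of larger out-degree dominates $v$.

*Proof.* Suppose $u\to v$, and let $k=|\Gamma^+(u)\cap\Gamma^+(v)|$. Then $d^+(v)=\delta(v,u)+k$ and $d^+(u)=\delta(u,v)+k+1$. Hence $\delta(v,u)>\delta(u,v)$ is equivalent to $d^+(v)\ge d^+(u)$. ∎

### 2.2 Formal Definitions of Computational Tasks

A digraph is given by a bit $x_{uv}$ for each ordered pair of distinct vertices, with $x_{uv}=1$ when $u\to v$. The bits $x_{u\cdot}$ form *row* $u$, and the bits $x_{\cdot v}$ form *column* $v$. The task $\mathsf{EXIST\text{-}KING}_n$ is to output $1$ if there is a king and $0$ otherwise.

A tournament is given by one bit for each unordered pair, so flipping a bit reverses an edge. The task $\mathsf{STRONG\text{-}KING}_n$ is to output a strong king.

### 2.3 Smoothed Query Complexity

A decision tree queries input bits adaptively, never repeats a query, and outputs the label of the leaf that it reaches. A randomized decision tree is a distribution over decision trees, and its depth is the largest depth in its support.

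For $\sigma\in[0,1/2]$, let $N_\sigma(x)$ be obtained from $x$ by flipping each bit independently with probability $\sigma$. For a task $f$, define $\mathsf R^\sigma(f)$ as the least depth of a randomized decision tree with the following property. For every $x$, when run on $y\sim N_\sigma(x)$, it outputs a correct answer for $y$ with probability at least $2/3$. The tree may depend on $\sigma$ but not on $x$.

Part (a) below is the easy direction of Yao's principle [Yao77].

**Lemma 2.2.**

(a) Let $P$ be a distribution on inputs. If every deterministic tree of depth at most $Q$ errs with probability more than $1/3$ on $N_\sigma(P)$, then $\mathsf R^\sigma(f)>Q$.

(b) $\mathsf R^\sigma(f)$ is nonincreasing in $\sigma$.

*Proof.* For (a), average over $x\sim P$ and fix the best choice of coins. For (b), let $\sigma<\sigma'\le1/2$ and $\tau=(\sigma'-\sigma)/(1-2\sigma)$. Then $N_{\sigma'}(x)$ has the law of $N_\sigma(N_\tau(x))$, so a tree that works at rate $\sigma$ also works at rate $\sigma'$. ∎

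### 2.4 Probabilistic Tools

Let $X$ be a sum of $m$ independent $\{0,1\}$-valued variables, with $\operatorname{Var}X\le v$. The inequalities of Bernstein and Hoeffding give, respectively,
$$\Pr[|X-\mathbb EX|\ge t]\le2e^{-t^2/(2v+t)}\qquad\text{and}\qquad\Pr[|X-\mathbb EX|\ge t]\le2e^{-2t^2/m}.$$
By the Berry–Esseen theorem, $\Pr[X\ge\mathbb EX+\sqrt{\operatorname{Var}X}]\ge1/7$ once $\operatorname{Var}X$ exceeds an absolute constant.

Harris's inequality [Har60] states that increasing events $E_1,\dots,E_k$ of independent bits satisfy $\Pr[\bigcap_iE_i]\ge\prod_i\Pr[E_i]$. We also use optional stopping and Doob's maximal inequality.

The next two lemmas are standard. Distance between distributions means total variation distance.

**Lemma 2.3.** Let $z$ be uniform among the $m$-bit strings of weight $w$, where $|w-m/2|\le\Delta$. For $s\le m/2$, the distance between $(z_1,\dots,z_s)$ and $s$ uniform bits is at most $(\Delta\sqrt{2s}+s)/m$.

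*Proof.* For $i<s$, let $r_i=(w-z_1-\dots-z_i)/(m-i)$, the conditional probability that $z_{i+1}=1$. Its mean is $w/m$. The hypergeometric sum has variance at most $i/4$, so $\operatorname{Var}r_i\le i/m^2$.

The relative entropy of a Bernoulli($r$) bit with respect to a fair bit is at most $4(r-1/2)^2$. By the chain rule, the total relative entropy is at most
$$\sum_{i<s}\frac{4(\Delta^2+i)}{m^2}\le\frac{4s\Delta^2+2s^2}{m^2}.$$
Pinsker's inequality bounds the distance by the square root of half this quantity. ∎

**Lemma 2.4.** Let $P,P'$ be input distributions and $J$ a set of positions. Suppose that under each distribution the bits in $J$ are exchangeable and independent of the other bits, and that the other bits have the same law under both. Let $\varepsilon$ be the distance between the two laws of the first $s$ bits of $J$. Then, for any decision tree, the distance between the two leaf distributions is at most
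$$\varepsilon+\Pr\nolimits_P[\text{the tree reads more than }s\text{ bits of }J].$$

*Proof.* By exchangeability, we may answer the $i$th query into $J$ with the $i$th bit of $J$ without changing either leaf distribution. Couple the bits outside $J$ identically and the first $s$ bits of $J$ optimally. The two runs coincide if these $s$ bits agree and the run under $P$ reads at most $s$ bits of $J$. ∎

## 3 Critical Digraphs and Noisy Tournaments

### 3.1 The Critical Random Digraph

Let $D(n,p)$ be the digraph whose bits are independently $1$ with probability $p$. In it, a given vertex misses a given other vertex with probability $(1-p)(1-p^2)^{n-2}$.

**Construction 3.1.** Fix $\mu>0$ and put $M=\ln(n/\mu)$. Let $p=p_\mu(n)\in(0,1)$ be the unique solution of
$$(n-1)(1-p)(1-p^2)^{n-2}=M.$$
The *critical digraph* is $D(n,p)$. We write $q=1-p$ and $\lambda=p^2n$, and let $Z$ be the number of kings.

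Since $M\ge1$, we have $p^2(n-2)\le\ln n$. Taking logarithms in the defining equation then gives
$$e^{-\lambda}=(1+O(n^{-0.4}))\frac Mn,\qquad\text{so}\qquad\lambda=\ln n-\ln\ln n+o(1).\tag{1}$$

Call an integer $d$ *typical* if $|d-pn|\le n^{0.3}$. For typical $d$,
$$q^d=\exp\bigl(-\lambda+O(pn^{0.3}+p^3n)\bigr)=(1+O(n^{-0.19}))\frac Mn.\tag{2}$$
By Bernstein's inequality, a variable of the form $\operatorname{Bin}(n-O(1),p)+O(1)$ is typical with probability $1-n^{-\omega(1)}$.

**Lemma 3.2.** In the critical digraph:

(a) $Z$ converges in distribution to a Poisson variable of mean $\mu$. Moreover, $\mathbb EZ=\mu+o(1)$ and $\mathbb EZ^2=O(1)$.

(b) Fix $\rho\in(0,1]$, a vertex $a$, and a set $W$ of at least $\rho n$ vertices. The probability that $a$ misses no vertex of $W$ is at most $(1+o(1))e^{-\rho M}$.

*Proof.* Fix $k$ and distinct vertices $a_1,\dots,a_k$. The events "$a_i$ reaches $b$" are increasing. By Harris's inequality, all the $a_i$ are kings with probability at least
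$$\Bigl(1-\frac M{n-1}\Bigr)^{k(n-1)}=(1-o(1))e^{-kM}.$$

For the upper bound, reveal their rows and let $N_i=\Gamma^+(a_i)\setminus\{a_1,\dots,a_k\}$. With probability $1-n^{-\omega(1)}$, each $|N_i|$ is typical and $|N_i\cup N_j|\ge1.5pn$ for all $i\ne j$. Assume this.

There are $n-O(pn)$ vertices $b$ outside $\{a_1,\dots,a_k\}\cup\bigcup_iN_i$. Such a $b$ is missed by $a_i$ exactly when no vertex of $N_i$ dominates it. This depends only on column $b$, so different vertices $b$ behave independently. By (2), some $a_i$ misses $b$ with probability at least
$$\sum_iq^{|N_i|}-\sum_{i<j}q^{|N_i\cup N_j|}\ge(1-O(n^{-0.19}))\frac{kM}n.$$
So all the $a_i$ are kings with probability at most $e^{-kM+o(1)}+n^{-\omega(1)}$.

Since $e^{-M}=\mu/n$, the $k$th factorial moment of $Z$ tends to $\mu^k$ for every $k$. This proves (a). For (b), repeat the upper bound with $k=1$, using only vertices $b\in W$. ∎

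Now fix a vertex $a$, and let $H$ consist of all bits outside row $a$. For $b\ne a$, put
$$S_b=\{b\}\cup(\Gamma^-(b)\setminus\{a\}).$$
These sets are determined by $H$. The vertex $a$ misses $b$ exactly when $x_{aw}=0$ for all $w\in S_b$.

**Lemma 3.3.** Fix $\alpha\in(0,1/2)$. Whp, $H$ has the following properties.

(i) Every $|S_b|$ is typical.

(ii) Every vertex lies in at most $2pn$ of the sets $S_b$.

(iii) For every $W\subseteq V\setminus\{a\}$ with $|W|\le(1/2-\alpha)n$, at most $\sqrt n$ vertices $b$ satisfy $|S_b\cap W|\ge(1-\alpha)pn/2$.

*Proof.* The counts in (i) and (ii) are distributed as $1+\operatorname{Bin}(n-2,p)$, so a union bound gives both properties.

For (iii), fix $W$. The variables $|S_b\cap W|$ are independent, and each is stochastically dominated by $1+\operatorname{Bin}(|W|,p)$. By Bernstein's inequality, each is at least $(1-\alpha)pn/2$ with probability at most $e^{-cpn}$, where $c=c(\alpha)>0$. Take a union bound over $W$ and over the set of offending vertices. The failure probability is at most
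$$4^ne^{-cpn^{3/2}}=4^ne^{-cn\sqrt\lambda}=o(1).\qquad∎$$

### 3.2 Noisy Tournaments

Write $\Lambda=1+\sigma\ln n$. In $N_\sigma(T)$, the out-degree of $v$ is a sum of independent bits. Its mean is $\sigma(n-1)+(1-2\sigma)d_T^+(v)$, and its variance is at most $\sigma n$.

Every odd number of vertices carries a regular tournament, such as the rotational tournament used in [IM25]. Deleting a vertex if necessary, we get for every $k$ a $k$-vertex tournament with all out-degrees at most $k/2$.

**Construction 3.4.** Let $m$ be the largest odd integer not exceeding $(n-2)/3$. Partition $V$ into $A,B,C$ with $|A|=m$ and $|B|=m+1$, so that $|C|\ge|B|$. Fix the following edges:

- $A$ induces a regular tournament;
- $B\cup C$ induces a tournament with all out-degrees at most $|B\cup C|/2$;
- every vertex of $A$ dominates every vertex of $C$.

Under the distribution $P_0$, each vertex of $A$ independently dominates a uniformly random subset of $B$ of size $(m+1)/2$, and is dominated by the rest of $B$.

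For $a\in A$, the distribution $P_a$ is the same, except that the subset of $a$ has size $(m+1)/2+\Delta$, where $\Delta=\lceil16\sqrt{n\Lambda}\rceil$.

**Lemma 3.5.** Let $\sigma\le1/4$.

(a) In $N_\sigma(P_a)$, whp $a$ is the unique vertex of maximum out-degree.

(b) In $N_\sigma(P_0)$, whp every vertex has at least $(1/2-o(1))m$ in-neighbors in $A$.

*Proof.* (a) Before the noise, $a$ has out-degree $m+|C|+\Delta$, and every other vertex has out-degree at most $m+|C|$. After the noise, the expected lead of $a$ is therefore at least $(1-2\sigma)\Delta\ge8\sqrt{n\Lambda}$.

By Bernstein's inequality, a given out-degree differs from its mean by $4\sqrt{n\Lambda}$ or more with probability at most
$$2\exp\left(-\frac{16n\Lambda}{2\sigma n+4\sqrt{n\Lambda}}\right)\le2n^{-2}.$$
A union bound finishes the proof.

(b) For each vertex $v$, the number of its in-neighbors in $A$ is a sum of independent bits. The mean is $(m-1)/2$ if $v\in A$, is $m/2$ if $v\in B$, and is $(1-\sigma)m$ if $v\in C$. Apply Hoeffding's inequality and a union bound. ∎

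The next lemma says that enough noise separates the leader from almost all other vertices, whatever the original tournament was. For uniformly random tournaments, the $\sqrt{n\ln n}$ scale of the top score is due to Huber [Hub63].

**Lemma 3.6.** Let $\sigma\ln n\ge1$ and $g=\sqrt{\sigma n\ln n}/20$. For every tournament $T$, whp at most $n^{1-1/500}$ vertices of $N_\sigma(T)$ have out-degree within $g$ of the maximum. The $o(1)$ term is uniform in $T$ and $\sigma$.

*Proof.* Let $U$ consist of the $\lceil n^{1/3}\rceil$ vertices of largest expected out-degree, and let $d_0$ be the smallest expected out-degree in $U$.

For $u\in U$, split the edges between $u$ and $V\setminus U$ into $k=\lfloor(\ln n)/10\rfloor$ blocks, each of size at least $n/(2k)$. The number of wins of $u$ in a block has variance at least $\sigma n/(4k)$, which tends to infinity. So, with probability at least $7^{-k}\ge n^{-1/5}$, it exceeds its mean by $\sqrt{\sigma n/(4k)}$ in all $k$ blocks.

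These events are independent for different $u\in U$, so whp one of them occurs. Edges inside $U$ change a degree by at most $|U|=o(g)$. Hence, whp, the maximum out-degree is at least
$$d_0+\tfrac12\sqrt{\sigma nk}-|U|\ge d_0+3g.$$

In that case, a vertex outside $U$ that is within $g$ of the maximum exceeds its mean by at least $2g$. Since $g\le\sigma n$, Bernstein's inequality bounds the probability of such a deviation by $2e^{-g^2/(\sigma n)}=2n^{-1/400}$. Markov's inequality completes the proof. ∎

## 4 Lower Bounds

### 4.1 Kings in Directed Graphs

A vertex of the critical digraph is a king with probability about $\mu/n$. An algorithm can lower this probability by finding a vertex that it is likely to miss. We show that this almost never succeeds before nearly half of the row has been read. Queries to other rows are unrestricted.

**Lemma 4.1.** Fix $\mu>0$ and $\alpha\in(0,1/2)$. There is a function $\xi(n)\to0$ such that the following holds in the critical digraph. Let $a$ be a vertex and $\mathcal T$ a decision tree. Let $E$ be a set of leaves whose paths each query at most $(1/2-\alpha)n$ bits of row $a$. Then
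$$\Pr[a\text{ is a king and }\mathcal T\text{ ends in }E]\ge\frac\mu n\bigl(\Pr[\mathcal T\text{ ends in }E]-\xi(n)\bigr).$$

*Proof.* Halt $\mathcal T$ just before it would exceed $(1/2-\alpha)n$ queries in row $a$. This does not affect the leaves in $E$. Fix any $H$ with the properties of Lemma 3.3. The tree now queries only row $a$, whose bits are independent of $H$.

Time will count queries to row $a$. Let $\tau$ be their total number, and keep all processes constant after time $\tau$. Let $w_t$ be the position read immediately after time $t$. It is determined by the first $t$ answers.

Let $\pi_b(t)$ be the conditional probability at time $t$ that $a$ misses $b$. It equals $0$ if a $1$ has been seen in $S_b$. Otherwise it equals $q^u$, where $u$ is the number of unread positions of $S_b$. Define
$$Y(t)=\sum_b\pi_b(t),\qquad L_w(t)=\sum_{b:\,w\in S_b}\pi_b(t).$$
All these processes are martingales. By property (i) and (2),
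$$Y(0)=M+o(1),\qquad\sum_wL_w(0)=\sum_b|S_b|\,\pi_b(0)\le3pnM.\tag{3}$$

*Step 1: every $L_w$ stays small.* Let $t_b$ be the first time at which at least $(1-\alpha)pn/2$ positions of $S_b$ have been read, with $t_b=\infty$ if there is none. For $t\le t_b$, at least $(1+\alpha)pn/2-n^{0.3}-1$ positions of $S_b$ are unread. Therefore
$$\pi_b(t)\le\beta:=e^{1-(1+\alpha)\lambda/2}=n^{-(1+\alpha)/2+o(1)}\qquad(t\le t_b).$$

Consider
$$X(t)=\sum_{b:\,t_b\le t}\pi_b(t).$$
This is a nonnegative submartingale, because each term is a nonnegative martingale once it has joined the sum. Property (iii), applied to the set of positions read, shows that at most $\sqrt n$ of the times $t_b$ are finite on any run. By optional stopping,
$$\mathbb EX(\tau)=\mathbb E\sum_{b:\,t_b<\infty}\pi_b(t_b)\le\beta\sqrt n=n^{-\alpha/2+o(1)}.$$
Doob's inequality now shows that whp $X(t)\le n^{-\alpha/4}$ for all $t$. On this event, property (ii) gives
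$$L_w(t)\le X(t)+2pn\beta\le\gamma:=2n^{-\alpha/4}\qquad\text{for all }w\text{ and }t.\tag{4}$$

*Step 2: $Y$ hardly moves.* For $t<\tau$, the increment $Y(t+1)-Y(t)$ equals $-L_{w_t}(t)$ with probability $p$, and equals $(p/q)L_{w_t}(t)$ with probability $q$. Its conditional variance is therefore $(p/q)L_{w_t}(t)^2$.

Let $\theta$ be the minimum of $\tau$ and the first time at which some $L_w$ exceeds $\gamma$. For each position $w$, let $r_w$ be the time $t$ with $w_t=w$, or $\tau$ if $w$ is never read. Each $r_w$ is a bounded stopping time, so $\mathbb EL_w(r_w)=L_w(0)$. Using (3), we obtain
$$\mathbb E\bigl(Y(\theta)-Y(0)\bigr)^2=\frac pq\,\mathbb E\sum_{t<\theta}L_{w_t}(t)^2\le\frac{p\gamma}q\sum_w\mathbb EL_w(r_w)\le\frac{3\gamma\lambda M}q=o(1).$$
By Step 1, $\theta=\tau$ whp. Chebyshev's inequality therefore shows that whp both (4) and $Y(\tau)\le M+o(1)$ hold.

*Step 3: the probability of being a king.* Condition on a run for which these two statements hold. The unread bits of row $a$ are still independent, and each event "$a$ reaches $b$" is increasing in them. Since $b\in S_b$, we also have $\pi_b(\tau)\le L_b(\tau)\le\gamma$.

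We use Harris's inequality and the bound $1-x\ge e^{-x-x^2}$ for $0\le x\le1/2$. The conditional probability that $a$ is a king is at least
$$\prod_b(1-\pi_b(\tau))\ge e^{-(1+\gamma)Y(\tau)}\ge(1-o(1))e^{-M}=(1-o(1))\frac\mu n.$$

The pair consisting of $H$ and the run determines whether $\mathcal T$ ends in $E$. The pairs that we excluded have total probability $o(1)$. All error terms depend only on $n,\mu,\alpha$, so averaging proves the lemma. ∎

**Theorem 4.2.** Consider decision trees for $\mathsf{EXIST\text{-}KING}_n$ on the critical digraph.

(a) For $\mu=1/2$, every tree of depth at most $n^2/40$ errs with probability at least $0.34$.

(b) For fixed $\mu>0$ and $c<1/2$, every tree of depth at most $cn^2$ errs with probability at least some constant $\varepsilon(c,\mu)>0$.

*Proof.* Let a tree of depth at most $cn^2$ have output $h\in\{0,1\}$. Choose $\alpha\in(0,1/2)$ such that $\eta:=c/(1/2-\alpha)<1$.

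Let $E_a$ be the set of leaves with output $0$ whose paths read at most $(1/2-\alpha)n$ bits of row $a$. A path exceeds this limit in at most $\eta n$ rows, so each leaf with output $0$ belongs to at least $(1-\eta)n$ of the sets $E_a$. Summing Lemma 4.1 over $a$ gives
$$\mathbb E[Z(1-h)]\ge\mu(1-\eta)\Pr[h=0]-o(1).\tag{5}$$

(a) Take $c=1/40$ and $\alpha=0.01$, so that $\eta<0.052$. From (5) and $\mathbb EZ=1/2+o(1)$,
$$\Pr[h=1,\ Z\ge1]\le\mathbb E[Zh]\le\tfrac12\Pr[h=1]+\tfrac\eta2+o(1).$$
The error probability is therefore
$$\Pr[Z\ge1]+\Pr[h=1]-2\Pr[h=1,\ Z\ge1]\ge1-e^{-1/2}-\eta-o(1)\ge0.34.$$

(b) Let $\varepsilon_n$ be the error probability. The variable $Z(1-h)$ is nonzero only when the tree errs. By Cauchy–Schwarz, the left side of (5) is at most $\sqrt{\varepsilon_n\mathbb EZ^2}$. Also $\Pr[h=0]\ge e^{-\mu}-\varepsilon_n-o(1)$. Hence
$$\sqrt{\varepsilon_n\,\mathbb EZ^2}\ge\mu(1-\eta)(e^{-\mu}-\varepsilon_n)-o(1).$$
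Since $\mathbb EZ^2=O(1)$, the error $\varepsilon_n$ is bounded away from zero. ∎

Both parts extend to randomized trees by averaging. In particular, (b) is the lower bound of Theorem 1.2.

*Proof of Theorem 1.1.* Set $p_-=p_{1/2}(n)$ and $p_+=p_2(n)$. They have the stated form by (1), and $p_-<p_+$ because $p_\mu$ increases with $\mu$.

Let $\sigma\le p_-$ and $p'=(p_--\sigma)/(1-2\sigma)$. Then $N_\sigma(D(n,p'))$ has the law of $D(n,p_-)$. Theorem 4.2(a) and Lemma 2.2(a) give the lower bound.

Let $p_+\le\sigma\le1/2$. Whatever the original input, the edges of the noisy digraph appear independently, each with probability at least $p_+$. Having a king is an increasing property. By Lemma 3.2(a), a king exists with probability at least $1-e^{-2}-o(1)>2/3$, so the constant answer $1$ suffices. ∎

### 4.2 Strong Kings in Tournaments

In both proofs below, the algorithm cannot tell where the high-degree vertices are. Its output $v$ then loses to one of them with probability close to $1/2$.

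We assume that the tree reads all edges at $v$ before halting. This costs fewer than $n$ additional queries, and it ensures that the leaf determines each event $a\to v$.

**Theorem 4.3.** Uniformly over $\sigma\le1/4$, we have $\mathsf R^\sigma(\mathsf{STRONG\text{-}KING}_n)=\Omega(n^2/\Lambda)$.

*Proof.* Let $c>0$ be a small absolute constant, and put $s=\lfloor cn/\Lambda\rfloor$. Consider a deterministic tree of depth at most $c^2n^2/\Lambda+n$. For $a\in A$, let $\eta_a$ be the distance between its leaf distributions under $N_\sigma(P_0)$ and $N_\sigma(P_a)$.

Let $J_a$ be the set of edges between $a$ and $B$, each encoded by whether $a$ wins it. Apply Lemma 2.3 to both $P_0$ and $P_a$. The two laws of the first $s$ bits of $J_a$ are at distance at most
$$\frac{2(\Delta\sqrt{2s}+s)}{m+1}=O(\sqrt c).$$

Once the set of flipped edges is fixed, the tree becomes a tree on the original input that reads the same positions. Applying Lemma 2.4 and averaging over the flips, we get
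$$\eta_a\le O(\sqrt c)+\Pr\nolimits_{N_\sigma(P_0)}[\text{more than }s\text{ bits of }J_a\text{ are read}].$$
The sets $J_a$ are disjoint, so on any run at most $(c+o(1))n$ of them have more than $s$ bits read. Thus the average of $\eta_a$ over $a\in A$ is $O(\sqrt c)+o(1)$. Fix $c$ so that this average is at most $0.1$.

Choose $a\in A$ uniformly. If the input is drawn independently from $N_\sigma(P_0)$, then $\Pr[a\to v]\ge1/2-o(1)$ by Lemma 3.5(b). If it is drawn from $N_\sigma(P_a)$, it follows that $\Pr[a\to v]\ge0.4-o(1)$. In the latter case, whp $a$ is the unique vertex of maximum out-degree, by Lemma 3.5(a).

By Lemma 2.1, the tree errs with probability at least $0.4-o(1)$. Lemma 2.2(a) finishes the proof. ∎

At $\sigma=1/2$ the adversary cannot plant anything, so we use the high-degree vertices that occur by chance.

**Theorem 4.4.** $\mathsf R^{1/2}(\mathsf{STRONG\text{-}KING}_n)=\Omega(n^2/\ln n)$.

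*Proof.* The input is a uniformly random tournament, so each out-degree $d$ is distributed as $\operatorname{Bin}(n-1,1/2)$. Let $t$ be the largest integer with $K:=n\Pr[d\ge t]\ge100$.

Hoeffding's inequality gives $t\le n/2+\sqrt{n\ln n}$. Hence
$$\Pr[d=t]=\frac{t+1}{n-1-t}\Pr[d=t+1]\le2\Pr[d=t+1],$$
and the maximality of $t$ yields $K\le300$.

Call a vertex *high* if its out-degree is at least $t$, and let $X$ count the high vertices. Given the direction of the edge between $a$ and $b$, the events "$a$ is high" and "$b$ is high" are independent. Reversing that edge moves their conditional probabilities in opposite directions, so their covariance is nonpositive. Thus $\mathbb EX=K$ and $\operatorname{Var}X\le K$.

Let $c>0$ be a small constant, and put $s=\lfloor cn/\ln n\rfloor$. Consider a deterministic tree of depth at most $c^2n^2/\ln n+n$. Let $\eta_a$ be the distance between its leaf distributions with and without conditioning on $a$ being high.

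Encode each edge at $a$ by whether $a$ wins it. Under the conditioning, these $n-1$ bits are exchangeable and independent of the other edges, whose law is unchanged. Their weight is within $2\sqrt{n\ln n}$ of $(n-1)/2$, except with conditional probability at most $2n^{-8}\cdot n/K=o(1)$. Lemmas 2.3 and 2.4 give
$$\eta_a\le\sqrt{8c}+o(1)+\Pr[\text{more than }s\text{ edges at }a\text{ are read}].$$
Each query touches two vertices, so the average $\eta$ of the $\eta_a$ is at most $\sqrt{8c}+2c+o(1)$. Fix $c$ so that $\eta\le10^{-4}$.

First, the output is unlikely to be high:
$$\Pr[v\text{ is high}]=\frac Kn\sum_a\Pr[v=a\mid a\text{ is high}]\le\frac Kn(1+n\eta)\le0.03+o(1).$$

Second, let $X'$ count the high vertices that dominate $v$. Whp all in-degrees are $(1/2+o(1))n$, so
$$\mathbb EX'=\frac Kn\sum_a\Pr[a\to v\mid a\text{ is high}]\ge\frac Kn\bigl(\mathbb Ed^-(v)-n\eta\bigr)\ge K\bigl(\tfrac12-\eta-o(1)\bigr).$$
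Since $X'\le X$, we have $X'\le K\cdot\mathbf 1[X'\ge1]+|X-K|$. Taking expectations gives
$$\Pr[X'\ge1]\ge\tfrac12-\eta-K^{-1/2}-o(1)\ge0.39.$$

If $X'\ge1$ and $v$ is not high, then $v$ is not a strong king, by Lemma 2.1. The error probability is thus at least $0.36-o(1)>1/3$. ∎

For $1/4\le\sigma\le1/2$ we have $\Lambda=\Theta(\ln n)$, and Lemma 2.2(b) gives $\mathsf R^\sigma\ge\mathsf R^{1/2}$. So Theorems 4.3 and 4.4 together prove the lower bound of Theorem 1.3. It also applies to finding a vertex of maximum out-degree, since every such vertex is a strong king.

## 5 Upper Bounds

### 5.1 Kings in Directed Graphs

The following algorithm completes Theorem 1.2. It also shows that the constant $1/2$ in Lemma 4.1 cannot be increased.

**Theorem 5.1.** For fixed $\mu>0$ and $c>1/2$, a deterministic tree of depth at most $cn^2$ decides whether the critical digraph has a king, with error $o(1)$.

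*Proof.* Choose $\alpha\in(0,1/2)$ with $1/2+\alpha<c$, and fix a set $W$ of $\lceil(1/2+\alpha)n\rceil$ vertices. The algorithm has three phases.

1. Read every column indexed by $W$. For $b\in W$ and $a\ne b$, call $(a,b)$ *open* if $a$ does not dominate $b$ and no $w\in W$ satisfies $a\to w\to b$. The open pairs are now known.
2. For each open pair $(a,b)$, read $x_{aw}$ for all $w\in\Gamma^-(b)\setminus W$. This identifies the vertices that miss no vertex of $W$. Call them *candidates*.
3. For each candidate, read its row and the rows of its out-neighbors. This determines whether it is a king.

Every king is a candidate, so the procedure is always correct. Phase 1 costs at most $(1/2+\alpha)n^2+n$ queries.

By (1), the expected number of open pairs is at most $n^2(1-p^2)^{|W|-2}=n^{3/2-\alpha+o(1)}$. By Lemma 3.2(b), the expected number of candidates is at most $n^{1/2-\alpha+o(1)}$. So whp there are at most $n^{3/2-\alpha/2}$ open pairs and at most $n^{1/2-\alpha/2}$ candidates. Also, whp all in- and out-degrees are at most $2pn$.

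In that case Phases 2 and 3 cost $O(n^{2-\alpha/2}\sqrt{\ln n})=o(n^2)$ queries. Halting after $cn^2$ queries therefore introduces error $o(1)$. ∎

### 5.2 Strong Kings in Tournaments

**Theorem 5.2.** For every $\sigma\in[0,1/2]$, a randomized tree of depth $O(n^2/\Lambda)$ finds a vertex of maximum out-degree in $N_\sigma(T)$ with probability at least $2/3$, for every $T$.

*Proof.* If $\sigma\ln n<1$, read the whole tournament. Otherwise let $g$ be as in Lemma 3.6. Start with $R=V$, and perform the following rounds $i=1,2,\dots$ while $|R|>n/\ln n$.

1. For each $v\in R$, query $s_i=\lceil12\,i\,n^2/g^2\rceil$ independent uniformly random edges at $v$. Estimate $d^+(v)$ by $n-1$ times the fraction that $v$ wins.
2. Keep the $\lceil|R|/2\rceil$ vertices with the largest estimates.

Finally, read all edges at the remaining vertices and output one of largest out-degree. Since $n^2/g^2=400n/(\sigma\ln n)$, the total cost is
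$$O\Bigl(\sum_i\frac n{2^i}\cdot\frac{i\,n}{\sigma\ln n}\Bigr)+\frac{n^2}{\ln n}=O\Bigl(\frac{n^2}\Lambda\Bigr).$$

Fix a noisy tournament that satisfies the conclusion of Lemma 3.6, and a vertex $v^*$ of maximum out-degree. Suppose $v^*\in R$ at the start of round $i$. Call an estimate *bad* if it is wrong by at least $g/2$. By Hoeffding's inequality, each estimate is bad with probability at most $2e^{-6i}$.

By Markov's inequality, with probability at least $1-10e^{-6i}$, the estimate of $v^*$ is not bad and at most $|R|/4$ estimates are bad. Any vertex whose estimate is at least that of $v^*$ then either has a bad estimate or has out-degree within $g$ of the maximum. There are at most $|R|/4+n^{1-1/500}<|R|/2$ such vertices, so $v^*$ survives the round.

The total failure probability is at most $10\sum_{i\ge1}e^{-6i}+o(1)<1/3$. ∎

Together with Lemma 2.1 and Section 4.2, this proves Theorem 1.3.

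## 6 Conclusion

We have determined how much independent noise the two quadratic bounds of [IM25] tolerate. King existence stays quadratic up to noise rate $(1+o(1))\sqrt{\ln n/n}$ and then needs no queries. Finding a strong king stays quadratic up to rate $\Theta(1/\ln n)$, and never becomes cheaper by more than a logarithmic factor.

Two finer questions remain open. The first is the exact error achievable on the critical digraph with $cn^2$ queries when $c<1/2$. The second is the leading constant for strong kings in uniformly random tournaments, and whether it is smaller than the constant for finding a vertex of maximum out-degree.
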